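# Lower bounds for the inner iterations of the generalized Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized equation $Az+g(z)\ni b$ in $\mathbb R^n$, where $A$ is a known coercive matrix with condition number $\kappa$ and $g$ is a product of scalar maximal monotone operators accessible only through their resolvents. We show that, when $n$ is unrestricted, the optimal worst-case relative error of a deterministic method after $T$ sweeps through the coordinates in their natural order is exactly $((\kappa-1)/(\kappa+1))^{T/2}$, in a norm associated with $A$. This is the error bound of the Peaceman–Rachford method, which makes no use of separability.

Deterministic methods that choose the order adaptively gain at most a constant factor in the maximum number of evaluations per coordinate. In dimension $n$ they need $\Omega(\min\{\kappa,\log n/\log\log n\})$ evaluations of some coordinate to reach a fixed accuracy. Randomized methods that sweep in the natural order need $\Omega((\kappa/\log\kappa)^{1/6})$ sweeps when $n$ is unrestricted. Analogous results hold for symmetric $A$.

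*Keywords:* Generalized equations; Generalized Newton method; Separable monotone operators; Resolvents; Oracle complexity

## 1. Introduction

Let $A$ be an $n\times n$ matrix, let $b\in\mathbb R^n$, and let $g=g_1\times\cdots\times g_n$, where each $g_i$ is a maximal monotone subset of $\mathbb R\times\mathbb R$. We consider the separable generalized equation

$$Az+g(z)\ni b. \tag{1.1}$$

We assume that $(Ax,x)\ge c\|x\|^2$ and $\|A\|\le L$, where $0<c<L$, and we put $\kappa=L/c$. If $A$ is symmetric, (1.1) expresses the minimization of a convex quadratic plus a separable convex function.

A problem of this form must be solved at each step of the generalized Newton method

$$f'(u_m)u_{m+1}+g(u_{m+1})\ni f'(u_m)u_m-f(u_m). \tag{1.2}$$

Uko [14] proved a Kantorovich theorem for (1.2) under a coercivity hypothesis, and identified the inner problem as the chief disadvantage of the method. He proposed generalized Richardson, Jacobi and Gauss–Seidel schemes for it. All three work in sweeps, each of which evaluates one resolvent $(1+\mu g_i)^{-1}$ for every $i$. We ask how far such schemes can be improved if arbitrary computations with $A$ are allowed and only resolvent evaluations are counted.

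The estimate in [14, Lemma 2.2] gives the Richardson scheme the factor $(1-\kappa^{-2})^{1/2}$ per sweep. The Peaceman–Rachford method of Lions and Mercier [8] has the better factor $((\kappa-1)/(\kappa+1))^{1/2}$, or $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ in the symmetric case; see Giselsson [4] and Giselsson and Boyd [5]. The tightness examples in those papers concern that particular iteration and its relaxations.

Lower bounds for arbitrary methods with proximal oracles were obtained by Woodworth and Srebro [16]. Their examples hide a system of orthogonal directions in nonseparable functions. That device is unavailable here, because both $A$ and the coordinate axes are known. The recent exact bounds of Upadhyaya et al. [15] concern the opposite model, in which gradients are counted and proximal steps are free.

There is in fact reason to expect separability to remove the dependence on $\kappa$. Bisection removes it when $n=1$, and scaling methods are very effective in separable convex programming (cf. [6]). Dong et al. [3] minimize a sum of Lipschitz convex functions of $d_i$ variables with $O(m\log(m/\varepsilon))$ subgradient evaluations, where $m=\sum d_i$, regardless of conditioning. Their accompanying lower bound is $\Omega(m\log(1/\varepsilon))$. We know of no earlier lower bound for (1.1), valid for all methods that know $A$, which grows as a power of $\kappa$.

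We prove such bounds by hiding information in the *magnitudes* of the arguments of the $g_i$. The entries of a unit vector can have many different magnitudes, depending on the size of its support, and a few evaluations of $g_i$ cannot explore them all. The resulting examples have dimension at least exponential in the number of sweeps.

Section 2 treats deterministic methods. It shows that the Peaceman–Rachford factors are exactly optimal for sweeps when $n$ is unrestricted, and that adaptive ordering saves at most a constant factor in the maximum number of evaluations per coordinate. It also shows that the situation is different under the diagonal dominance hypothesis of [14, Theorem 3.1]. Section 3 gives a weaker, but still polynomial, bound for randomized sweeps.

## 2. The main results

After multiplying (1.1) by a positive number, we may work in one of the following two cases.

* *General case:* $\|A\|\le1$, $(Ax,x)\ge\kappa^{-1}\|x\|^2$, and $\rho=((\kappa-1)/(\kappa+1))^{1/2}$.
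* *Symmetric case:* $A=A^{\mathsf T}$ has spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

We fix $\kappa>1$ and either case, and call the corresponding matrices *admissible*. The number $\omega=1/(1-\rho)$ is of order $\kappa$ in the first case and of order $\sqrt\kappa$ in the second.

A *method* is given $A$ and $b$. An *evaluation* of $g_i$ returns $(1+\mu g_i)^{-1}(x)$, where $x\in\mathbb R$ and $\mu>0$ may depend on all previous answers. A *sweep* consists of evaluations of $g_1,\dots,g_n$, in this order. If $z\neq0$ solves (1.1), the relative error of an approximation $\hat z$ is

$$e(\hat z)=\frac{\|(I+A)(\hat z-z)\|}{\|(I+A)z\|}.$$

In the general case this is within a factor 2 of the Euclidean relative error.

We first recall the known upper bound [4,5,8].

**Theorem 2.1.** *Let $A$ be admissible and let $R=2(1+g)^{-1}-1$. The iteration*

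$$z^{(0)}=0,\qquad (I+A)z^{(k+1)}=b+R\big(b+(I-A)z^{(k)}\big)$$

*uses one sweep per step and satisfies $e(z^{(T)})\le\rho^T$.*

Indeed, the solution is a fixed point, $R$ is nonexpansive, and admissibility gives $\|(I-A)x\|\le\rho\|(I+A)x\|$.

Our examples are most easily described as fixed point problems. A *network* is a $d\times d$ matrix $U$ together with a $d'\times d$ matrix $V$, $d'\le d$, such that

$$\|Up\|^2+\|Vp\|^2\le\|p\|^2,\quad\forall p\in\mathbb R^d. \tag{2.1}$$

A *setting* is a family $r=(r_1,\dots,r_d)$ of nonexpansive real functions, acting coordinatewise. It determines a unique *state* $p=r(\rho Up)$ and an *output* $Vp$. The setting is *normalized* if $\|r(0)\|=1$ and each $r_i$ either is constant or vanishes at $0$.

**Lemma 2.2.** *For every network there are an admissible $A$ of order $n\le8d$ and an assignment of a separable $g$ to each setting $r$, with the following properties.*

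(a) *For $i\le d$, the operators $g_{2i-1}$ and $g_{2i}$ depend only on $r_i$. The remaining operators do not depend on $r$.*

(b) *Each evaluation of $g_{2i-1}$ or $g_{2i}$ determines a point, at which it is said to visit $r_i$. The point and the answer are unchanged if $r_i$ is replaced by any nonexpansive function with the same value at that point.*

(c) *There is a linear map $\hat z\mapsto\hat o$, independent of $r$, such that $\|\hat o-Vp\|\le e(\hat z)$ whenever $b=0$ and $r$ is normalized.*

**Proof.** Put $\tau=(1-\rho^2)^{1/2}$. By (2.1) and the Cauchy–Schwarz inequality, the map $[p,p']\mapsto[Up,\tau Vp+\rho p']$ on $\mathbb R^{d+d'}$ has norm at most 1. It is therefore the upper left block of an orthogonal matrix $O$ of order $2(d+d')$.

Extend $r$ by $r_i(t)=t$ for $d<i\le d+d'$ and by $r_i=0$ for larger $i$. The solution of $P=r(\rho OP)$ is then $P=[p,\rho Vp/\tau,0]$. For a normalized setting we have $1\le\|P\|^2\le1+\rho^2\|P\|^2$, so $\|P\|\le1/\tau$. The linear map $\Gamma[p,p',p'']=\tau(\tau Vp+\rho p')$ has norm at most $\tau$, and $\Gamma P=Vp$.

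Let $n=4(d+d')$, and define two isometries with complementary orthogonal ranges in $\mathbb R^n$ by

$$F_\pm x=2^{-1/2}(x_1,\pm x_1,x_2,\pm x_2,\dots).$$

Put $W=F_+OF_-^{\mathsf T}$. Let $J=W-W^{\mathsf T}$ in the general case and $J=W+W^{\mathsf T}$ in the symmetric case. Then $J$ is orthogonal and $JF_-=F_+O$. Set

$$A=(I-\rho J)(I+\rho J)^{-1}.$$

In the general case $A=((1-\rho^2)I-2\rho J)/(1+\rho^2)$, which is orthogonal with symmetric part $\kappa^{-1}I$. In the symmetric case its eigenvalues are $\kappa^{\pm1/2}$. Thus $A$ is admissible.

Define $R_{2i-1}(t)=-R_{2i}(t)=2^{-1/2}r_i(2^{1/2}t)$ and

$$g_j=\{[\tfrac12(t+R_j(t)),\tfrac12(t-R_j(t))]:t\in\mathbb R\}.$$

These graphs are maximal monotone by Minty's correspondence [10], and (a) holds. An evaluation returns $\frac12(t+R_j(t))$ for the unique $t$ satisfying $(1+\mu)t+(1-\mu)R_j(t)=2x$. This proves (b), the visited point being $2^{1/2}t$.

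Finally, let $y=\rho F_+OP$. Then $R(y)=F_-P$ and $y=\rho JF_-P$. Hence $z=\frac12(I+\rho J)F_-P$ satisfies

$$g(z)\ni-\tfrac12(I-\rho J)F_-P=-Az.$$

So $z$ solves (1.1) with $b=0$, and $(I+A)z=F_-P$. Taking $\hat o=\Gamma F_-^{\mathsf T}(I+A)\hat z$ gives $\|\hat o-Vp\|\le\tau\|P\|e(\hat z)\le e(\hat z)$. □

**Remark 2.3.** The map $P\mapsto z=\frac12(F_-+\rho F_+O)P$ is a multiple of a Euclidean isometry. Using its pseudoinverse in the last step shows that all our lower bounds also hold for $\|\hat z-z\|/\|z\|$.

The next result shows that Theorem 2.1 is sharp, including the constant.

**Theorem 2.4.** *For every integer $T\ge1$ and every $\eta\in(0,1)$ there are an $n$ and an admissible $A$ of order $n$ with the following property. For $b=0$ and every deterministic method that makes $T$ sweeps, there is a separable $g$ for which*

$$e(\hat z)\ge(1-\eta)\rho^T.$$

**Proof.** Put $\delta=\eta/(2T)$. Choose integers $\Lambda\ge2/\delta$ and $S\ge2T/\delta^2$, and let $N=\Lambda^{2S}$. For each $s=1,\dots,S$, partition $B_0=\{1,\dots,N\}$ into *blocks* of size $\Lambda^{2s}$. A *route* is a sequence $\pi=(B_1,\dots,B_j)$ of blocks with $1\le j\le T$. Assign to the routes distinct rows $h_\pi$ of a Hadamard matrix of sufficiently large order $D$.

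The network has levels $0,\dots,T$, each a copy of $B_0\times\{1,\dots,D\}$. We number the coordinates so that level $T$ comes first and level $0$ last. For a route $\pi$ of length $j$, define two unit vectors:

* $y_\pi$ lies in level $j$ and is proportional to $1_{B_j}\otimes h_\pi$;
* $w_\pi$ lies in level $j-1$ and is proportional to $1_{B_{j-1}}\otimes h_\pi$.

Both families are orthonormal. Hence (2.1) holds if $U=\sum_\pi y_\pi w_\pi^{\mathsf T}$ and $V$ is the restriction to level $T$.

We use a resisting oracle in the sense of [11]. It answers according to a provisional setting, initially $r=0$, and never changes a value at a visited point. By Lemma 2.2(b), its answers are correct for the final setting. Let $Z_i$ consist of $0$ and the points at which $r_i$ has so far been visited.

Consider the moment in sweep $j$ when level $j$ has just been processed. Put $a_s=\rho^j\Lambda^{-s}D^{-1/2}$. Call a coordinate $i$ of level $j$ *spoiled for $s$* if $Z_i$ contains a point with modulus in $(\delta a_s,2a_s)$. These intervals are disjoint, so a coordinate is spoiled for at most $2T$ values of $s$. By averaging, there are an $s$ and a block $B_j$ of size $\Lambda^{2s}$ such that at most a fraction $2T/S\le\delta^2$ of the coordinates over $B_j$ are spoiled for $s$. Append $B_j$ to the route chosen so far, and write $y_j,w_j$ for the vectors of the new route.

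At the same moment we fix level $j-1$. If $j=1$, this level has not been visited, and we set $r\equiv w_1$ on it. If $j>1$, we set

$$r_i(t)=\operatorname{sign}((w_j)_i)\operatorname{dist}(t,Z_i)$$

on it. These sets $Z_i$ have not changed since $B_{j-1}$ was chosen. After the last sweep we set $r_i(t)=\operatorname{dist}(t,Z_i)$ on level $T$, and let $w_{T+1}$ be the vector of moduli of the entries of $y_T$. The final setting is normalized.

The nonzero entries of $\rho^jy_j$ are $\pm a_s$, for the $s$ chosen in sweep $j$. The number $\operatorname{dist}(\pm a_s,Z_i)$ lies in $[0,a_s]$, and it is at least $(1-\delta)a_s$ if $i$ is not spoiled. Therefore, on level $j$,

$$\|r(\rho^jy_j)-\rho^jw_{j+1}\|\le2\delta\rho^j,\qquad j=1,\dots,T.$$

Let $p_j$ be the part of the state in level $j$. We have $p_0=w_1$, $p_j=r(\rho Up_{j-1})$ on level $j$, and $Uw_j=y_j$. Induction gives $\|p_j-\rho^jw_{j+1}\|\le2j\delta\rho^j$. Thus the output has norm at least $(1-\eta)\rho^T$.

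Changing the sign of all the functions in level $T$ preserves every answer and negates the output. The method's estimate $\hat o$ is therefore at distance at least $(1-\eta)\rho^T$ from one of two possible outputs. Lemma 2.2(c) completes the proof. □

**Remark 2.5.** For $f(u)=Au-b$, the method (1.2) terminates after one outer step. Our bounds therefore apply to the resolvent evaluations of implementations of (1.2), however small the Kantorovich constant $h_0$ of [14] may be.

The example in Theorem 2.4 is triangular, and a method free to reverse the order of the coordinates would solve it at once. To deal with arbitrary orders, we will send a signal through the same coordinates many times, with a different magnitude each time. The next lemma allows us to steer the signal even after a fixed fraction of these coordinates has been inspected.

Below, $\mathrm E$ and the norms $\|\cdot\|_k$ refer to the uniform probability measure on a finite set $\Omega$. Functions $\Omega\to\{-1,1\}$ are *four-wise independent* if every product of one to four distinct ones has mean zero. For every $m$ there are $2m$ such functions on a set of size $O(m^2)$ [1].

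**Lemma 2.6.** *Let $\chi_1,\dots,\chi_m,\psi_1,\dots,\psi_m$ be four-wise independent. Let $Z\subset\Omega$ have measure at most $1/576$, let $|\theta|\le2/3$, and fix $k,l$. Then there is a function $\sigma:\Omega\to[-1,1]$, equal to $1$ on $Z$ and to $\pm1$ at all but at most $2m$ points, such that*

$$\mathrm E\,\sigma\chi_k\psi_l=\theta,\qquad \mathrm E\,\sigma\chi_k\psi_j=0\ \ (j\ne l),\qquad \mathrm E\,\sigma\chi_j\psi_l=0\ \ (j\ne k). \tag{2.2}$$

**Proof.** The products of $\chi$'s and $\psi$'s in (2.2) are orthonormal. A linear combination of them has the form $\phi=\chi_k\phi_1+\psi_l\phi_2$, where $\phi_1$ is a combination of the $\psi_j$ and $\phi_2$ is a combination of the $\chi_j$ with $j\ne k$.

Four-wise independence gives $\|\phi_i\|_4^4\le3\|\phi_i\|_2^4$, whence $\|\phi\|_4^2\le2\sqrt3\,\|\phi\|_2^2$. Hölder's inequality $\|\phi\|_2^3\le\|\phi\|_1\|\phi\|_4^2$ then gives $\|\phi\|_2\le4\|\phi\|_1$. It follows that $\mathrm E|\phi|1_Z\le\|\phi\|_2/24\le\|\phi\|_1/6$.

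Taking $\sigma=1$ on $Z$ and $\sigma=\operatorname{sign}\phi$ elsewhere, we get

$$\mathrm E\,\sigma\phi\ge\tfrac23\|\phi\|_1\ge\theta\,\mathrm E\,\phi\chi_k\psi_l.$$

Since $\phi$ is arbitrary, the separation theorem shows that (2.2) has a solution with values in $[-1,1]$ and equal to 1 on $Z$. There are fewer than $2m$ equations, so an extreme point of the solution set has at most $2m$ values in $(-1,1)$. □

**Theorem 2.7.** *There is an absolute constant $C$ such that, for every integer $T\ge1$, there is an admissible $A$ of order $n$, with*

$$\log n=O\big(T\log(2T\omega)+T^2\log(1/\rho)\big), \tag{2.3}$$

*that has the following property. For $b=0$ and every deterministic method that evaluates each $g_i$ at most $T$ times, in any adaptively chosen order, there is a separable $g$ for which*

$$e(\hat z)\ge\tfrac12\rho^{CT}.$$

**Proof.** Put

$$S=28000\,T,\qquad\delta=\frac{\rho^{6S}}{18S\omega},\qquad\Lambda=\lceil1/\delta\rceil,\qquad K=\Lambda^8.$$

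*The network.* Take a complete $K$-ary tree of depth $S$, and identify each node with the set of its leaves. The *links* are

* the inner links $(B,B')$, where $B'$ is a proper descendant of $B$;
* an exit link $(B,*)$ for each node $B$;
* the entry link $(*,B_0)$, where $B_0$ is the root.

Let $m$ be their number. Assign to the links $\lambda$ functions $\chi_\lambda,\psi_\lambda$ on $\Omega$ that together form a four-wise independent family. By repeating the points of $\Omega$ we arrange that $2m/\delta^2\le|\Omega|=O(m^2/\delta^2)$.

Let $X=B_0\times\Omega$. If $\lambda$ ends at a node $B'$, let $y_\lambda\in\mathbb R^X$ be the normalization of $1_{B'}\otimes\chi_\lambda$. If $\lambda$ starts at a node $B$, let $w_\lambda$ be the normalization of $1_B\otimes\psi_\lambda$. These vectors are orthonormal. Denote by $\Pi_y$ and $\Pi_w$ the orthogonal projections onto the spans of the two families.

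A state consists of a scalar $p_0$ and three layers $p_1,p_2,p_3\in\mathbb R^X$. Define

$$\begin{aligned}
(Up)_0&=0, & (Up)_1&=p_0\,y_{(*,B_0)}+\sum_{\lambda\text{ inner}}(w_\lambda,p_3)\,y_\lambda,\\
(Up)_2&=(I-2\Pi_w)p_1, & (Up)_3&=(2\Pi_y-I)p_2,
\end{aligned}$$

and let $Vp$ list the numbers $(w_{(B,*)},p_3)$. Then (2.1) holds. Also $\log n=O(S\log\Lambda)$, which gives (2.3).

*Changing the setting.* Initially $r_0\equiv1$ and all other functions are $r_i(t)=\rho t$. The vectors $y_\lambda,w_\lambda$ over a node of depth $s$ have nonzero entries $\pm a_s$, where $a_s=(K^{S-s}|\Omega|)^{-1/2}$. Define *band $s$* by $\Lambda^{-2}a_s<|t|<\Lambda^2a_s$, and its *core* by $\Lambda^{-1}a_s\le|t|\le\Lambda a_s$. The bands are disjoint, since $a_{s+1}=\Lambda^4a_s$.

To *flip* a band of $r_i$ means to put $r_i(t)=-\rho t$ on the core and to interpolate linearly on the rest of the band. The resulting slopes have modulus at most $\rho(\Lambda+1)/(\Lambda-1)$. This is at most 1, because $\Lambda\ge2\omega$.

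Let $Z_s$ be the set of $x\in X$ for which one of the three copies of $x$ has so far been visited in band $s$. A leaf is *$s$-heavy* if $Z_s$ occupies more than $1/576$ of its copy of $\Omega$. Each $x$ receives at most $6T$ visits, so a leaf is $s$-heavy for at most $3456\,T$ values of $s$.

Suppose that $B$ has depth $s$ and that a fraction $h\le1/4$ of its leaves is $s$-heavy. Let $y$ be the vector of a link ending at $B$, and let $w=\pm w_\lambda$ for a link $\lambda$ starting at $B$. Take $\sigma=1$ over the heavy leaves of $B$. Over each of its other leaves, apply Lemma 2.6 with $\theta=\pm1/(2(1-h))$. All the means in (2.2) vanish over the heavy leaves, so $\Pi_w(\sigma y)=w/2$ and $\Pi_y(\sigma w)=y/2$, where products are taken coordinatewise.

Rounding $\sigma$ to the nearest sign changes $\sigma y$ and $\sigma w$ by at most $(2m/|\Omega|)^{1/2}\le\delta$ in norm. We obtain signs $\sigma$ on $B\times\Omega$, equal to 1 at the points of $Z_s$, with

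$$\|\Pi_w(\sigma y)-w/2\|\le\delta,\qquad\|\Pi_y(\sigma w)-y/2\|\le\delta. \tag{2.4}$$

To *connect $y$ to $w$* means to flip band $s$ in all three copies of every $x$ with $\sigma(x)=-1$. This changes no value at a visited point.

*The resisting oracle.* Call a node of depth $s$ *full* if at least $1/8$ of its leaves are $s$-heavy. Call it *loaded* if its leaves are, on average, $s'$-heavy for at least $s/8$ values $s'<s$. A loaded node remains loaded, and its depth is at most $8\cdot3456\,T<S$. By averaging, a node that is loaded and full has a loaded child. Repeating this observation, we see that it has a proper descendant that is loaded and not full.

The oracle maintains a current node $B$ that is loaded and not full, together with the vector $y$ of the link by which $B$ was reached. It starts with the root and the entry link.

Suppose an evaluation makes $B$ full. That evaluation created at most one heavy leaf, and $|B|\ge8$, so the heavy fraction is still at most $1/4$. The oracle selects a proper descendant $B'$ that is loaded and not full, connects $y$ to $w_{(B,B')}$, and moves to $B'$.

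When the method stops, the oracle connects $y$ to either $w_{(B,*)}$ or $-w_{(B,*)}$. This gives two normalized settings, both consistent with all the answers. No band is used for two different connections.

*The output.* Fix either setting. Let $B_0\supset\dots\supset B_k$, with $k<S$, be the successive current nodes, and let $y_j,w_j,\sigma_j$ be the data of the connection made at $B_j$. Define vectors on the three layers by

$$\xi^j=\rho^{6j+1}\big[y_j,\ \rho^2(\sigma_jy_j-w_j),\ \rho^4\sigma_jw_j\big],$$

$$q^j=\rho\sigma_j\xi^j=\rho^{6j+2}\big[\sigma_jy_j,\ \rho^2(y_j-\sigma_jw_j),\ \rho^4w_j\big].$$

Let $\xi=\sum_j\xi^j$ and $q=\sum_jq^j$, with scalar components $\xi_0=0$ and $q_0=1$. By (2.4),

$$\|(I-2\Pi_w)(\sigma_jy_j)-(\sigma_jy_j-w_j)\|\le2\delta,\qquad
\|(2\Pi_y-I)(y_j-\sigma_jw_j)-\sigma_jw_j\|\le2\delta. \tag{2.5}$$

Moreover, $U$ sends $w_j$ in the third layer to $y_{j+1}$ in the first layer if $j<k$, and to zero if $j=k$. Hence $\|\rho Uq-\xi\|\le4S\delta$.

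If $B_j$ has depth $s$, the nonzero entries of $\xi^j$ have moduli in $[\rho^{6S}a_s,2a_s]$, so they lie in the core of band $s$. Thus $r_i(\xi_i^j)=q_i^j$ for every layer coordinate $i$. If $j(i)$ is the last $j$ for which $i$ lies over $B_j$, it follows that

$$|r_i(\xi_i)-q_i|\le2\sum_{j<j(i)}|\xi^j_i|.$$

The part of $\xi^j$ over $B_{j+1}$ has norm at most $(6/K)^{1/2}$. Therefore $\|r(\xi)-q\|\le5S\delta$, and so $\|r(\rho Uq)-q\|\le9S\delta$. By the contraction estimate, the state satisfies

$$\|p-q\|\le9S\delta\omega=\tfrac12\rho^{6S}.$$

The vectors $Vq$ for the two settings are opposite and have norm $\rho^{6k+6}\ge\rho^{6S}$. The two outputs are consequently at least $\rho^{6S}$ apart. Lemma 2.2(c) gives the result with $C=168000$. □

**Remark 2.8.** The two reflections in (2.5) are borrowed from Grover's search algorithm, which succeeds in a single iteration when a quarter of the items are marked (cf. [2]). We have not tried to optimize $C$.

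For $\kappa\ge2$ and $\varepsilon\le1/4$, Theorems 2.1 and 2.7 show that, uniformly in $n$, deterministic methods need $\Theta(\omega\log(1/\varepsilon))$ evaluations per coordinate for accuracy $\varepsilon$. This refers to the most frequently evaluated coordinate. It does not bound the average over the coordinates, which is the kind of quantity controlled in [3]. The estimate (2.3) also gives a result in each dimension.

**Corollary 2.9.** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge16$, and suppose that a deterministic method evaluates each $g_i$ at most $T\ge1$ times and achieves $e(\hat z)<1/4$ for all admissible $A$ of order $n$ and all separable $g$. Then*

$$T\ge c_0\min\{\omega,\ \log n/\log\log n\}.$$

**Proof.** We may assume $2CT\le\omega$. Choose $\kappa'\le\kappa$ for which the corresponding $\omega'$ equals $2CT$. Matrices admissible for $\kappa'$ are admissible for $\kappa$, and $(\rho')^{CT}\ge1/2$. Theorem 2.7 gives an example with error at least $1/4$ in a dimension $n'$ with $\log n'=O(T\log2T)$.

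If $n'\le n$, padding it with an identity block and operators $g_i=0$ contradicts the hypothesis. Hence $\log n=O(T\log2T)$, which gives the assertion. □

These lower bounds have no counterpart under diagonal dominance with errors measured in the maximum norm. There the Jacobi factor $q$ of [14, Theorem 3.1] can be halved in every dimension, by an argument akin to the one-dimensional envelope method of [13]. As before, arithmetic is not counted.

**Proposition 2.10.** *Let $A$ be any matrix with $a_{ii}>0$ and $q=\max_i\sum_{j\ne i}|a_{ij}|/a_{ii}<1$. If it is known that $\|z-z^{(0)}\|_\infty\le\beta$, then $T$ sweeps suffice to find $\hat z$ with $\|\hat z-z\|_\infty\le(q/2)^T\beta$.*

**Proof.** Put $P_i=(1+a_{ii}^{-1}g_i)^{-1}$ and $x_i(z)=(b_i-\sum_{j\ne i}a_{ij}z_j)/a_{ii}$, so that $z_i=P_i(x_i(z))$. Evaluate each $P_i$ at $t_i=x_i(z^{(0)})$. Consider two operators consistent with the answers, whose solutions $z,z'$ lie within $\beta$ of $z^{(0)}$.

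If $t_i$ lies between $x_i(z)$ and $x_i(z')$, nonexpansiveness gives $|z_i-z_i'|\le q\|z-z'\|_\infty$. Otherwise, since resolvents are nondecreasing, $z_i$ and $z_i'$ lie on the same side of $P_i(t_i)$, each within $q\beta$ of it. Hence $\|z-z'\|_\infty\le q\beta$.

All possible solutions therefore lie in a cube of radius $q\beta/2$. We repeat the construction from its centre. □

## 3. Randomized methods

The resisting oracles of Section 2 do not apply to randomized methods. A small random sample of coordinates may reveal where the signal goes next. We now prevent this by passing the signal through long sequences of random switches.

For every even $N$ there is a 3-regular bipartite multigraph on $N$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$ [9]. It is the union of three perfect matchings. Every vertex set $Y$ with $|Y|\le N/2$ has at least $\frac12(3-2\sqrt2)|Y|\ge|Y|/12$ outgoing edges.

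Let $\operatorname{tv}(\nu)$ denote the total variation distance of a probability vector $\nu$ from the uniform one. Applying the expansion inequality to the level sets above and below a median of $\nu$ gives

$$\operatorname{tv}(\nu)\le12\sum_{\text{edges }\{x,y\}}|\nu(x)-\nu(y)|. \tag{3.1}$$

Consider $\ell$ layers, with $\ell$ a multiple of 3, which use the three matchings cyclically. Each matched pair in a layer is a *switch*. It either exchanges its two positions or leaves them fixed.

**Lemma 3.1.** *Suppose that a fraction $\varphi$ of the switches is set arbitrarily and the others are set by independent fair coins. Let $\nu^x$ be the law of the final position reached from $x$. Then*

$$\frac1N\sum_x\operatorname{tv}(\nu^x)\le256\Big(\varphi+\sqrt{(\log N)/\ell}\Big).$$

**Proof.** Fix $x$, and let $\nu_k$ be the law after $k$ layers. Let $v_k$ be the sum of $|\nu_{k-1}(a)-\nu_{k-1}(a')|$ over the switches $\{a,a'\}$ of layer $k$. Then $\|\nu_k-\nu_{k-1}\|_{\ell^1}\le2v_k$. Hence the edge sum in (3.1) for $\nu_{k-1}$ is at most $5(v_k+v_{k+1}+v_{k+2})$. The transitions are doubly stochastic, so $\operatorname{tv}(\nu_k)$ is nonincreasing. Averaging over disjoint triples of layers gives

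$$\operatorname{tv}(\nu^x)\le\frac{180}{\ell}\sum_kv_k.$$

Write $v_k=v_k'+v_k''$ for the contributions of the set and the random switches. The term $v_k'$ is at most the mass on the set switches of layer $k$. The average of $\nu_{k-1}$ over $x$ is uniform, so the average of $\ell^{-1}\sum_k v_k'$ is at most $\varphi$.

Let $\bar\nu$ be obtained by averaging $\nu_{k-1}$ within each random switch. Then $\nu_k$ is a rearrangement of $\bar\nu$, and the entropy gained in layer $k$ is the relative entropy of $\nu_{k-1}$ with respect to $\bar\nu$. By Pinsker's inequality this is at least $(v_k'')^2/2$. Thus $\sum_k(v_k'')^2\le2\log N$, and the Cauchy–Schwarz inequality completes the proof. □

Entropy is used in a similar way for the cut-matching game in [7]. The induction in the next proof follows the pattern of round-by-round lower bounds for pointer chasing [12].

**Theorem 3.2.** *There is an absolute constant $c_1>0$ such that, whenever*

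$$1\le T\le c_1\big(\omega/\log(2\omega)\big)^{1/6},$$

*there are an $n$ and an admissible $A$ of order $n$ with the following property. For $b=0$ and every randomized method that makes $T$ sweeps, there is a separable $g$ for which $e(\hat z)\ge1/8$ with probability at least $2/3$.*

**Proof.** Let $\Lambda$ and $S$ be the least powers of two with $\Lambda\ge2\omega$ and $S\ge2^{14}T^2$. Put $K=\Lambda^2$, $G=K^{ST}$ and $N=G^5$. Let $\ell$ be the least multiple of 3 with $\ell\ge2^{24}T^2\log N$. Then $T\ell=O(T^6\log(2\omega))$. For small $c_1$ we therefore have

$$S\le K,\qquad(\ell+1)T\le\omega/4.$$

*The network.* There are levels $0,\dots,T$, again numbered so that level $T$ comes first. Level 0 has $N$ coordinates, on which $r$ is constantly equal to the coordinate vector $1_{X_0}$, with $X_0$ uniformly random. Each other level consists of one splitting layer followed by $\ell$ switching layers.

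Every layer receives a vector $u\in\mathbb R^N$ from its predecessor, the first one receiving the state of level 0. The state of the layer is $r(\rho Hu)$ for a linear isometry $H$, and it passes on the image of that state under a linear map of norm at most 1. The output is the vector passed on by the last layer. These maps define $U$ and $V$ satisfying (2.1).

After $k$ layers, a *token of order $s$ at position $x$* is the vector $\rho^{2k}\Lambda^{-s}1_x$. Level 0 supplies one token of order 0.

In a switching layer, $H$ replaces each matched pair $(u_a,u_{a'})$ by $2^{-1/2}(u_a+u_{a'},u_a-u_{a'})$, and the same map $H$ passes the state on. On the sum coordinate we take $r_i(t)=\rho t$. On the difference coordinate we take the odd piecewise linear function with positive knots and values

$$t_s=2^{-1/2}\rho^{2k+1}\Lambda^{-s},\qquad r_i(t_s)=\sigma_{i,s}\,\rho t_s,\qquad s=1,\dots,ST,$$

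constant beyond $t_1$. Here $k$ is the number of preceding layers, and the $\sigma_{i,s}$ are independent fair signs. This function is nonexpansive because $\Lambda\ge2\omega$. A token of order $s$ that is alone at the switch stays or crosses according to $\sigma_{i,s}$.

For the splitting layers, give each position a fixed label $(\Delta,j)$, where $1\le\Delta\le S$ and $1\le j\le N/K^\Delta$. Each label $(\Delta,j)$ is used for $K^\Delta/S$ positions. For each level and each $\Delta$, take a permutation of the positions and cut it into consecutive parts of size $K^\Delta$. If $x$ has label $(\Delta,j)$, let $B(x)$ be the $j$th part.

With $h_x$ the rows of a Hadamard matrix of order $N$, define the isometry of the splitting layer by

$$H1_x=(N|B(x)|)^{-1/2}\,1_{B(x)}\otimes h_x.$$

The layer uses $r_i(t)=\rho|t|$ and passes on the vector with entries $N^{-1/2}\sum_kp_{(y,k)}$. Provided the sets $B(x)$ of the incoming tokens are disjoint, a token of order $s$ at $x$ becomes one token of order $s+\Delta$ at each position of $B(x)$. For any choice of the permutations, the following property holds:

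$$x\text{ uniform and }y\text{ uniform in }B(x)\ \Longrightarrow\ (\Delta,y)\text{ is uniform on }\{1,\dots,S\}\times\{1,\dots,N\}. \tag{3.2}$$

*Collisions.* Let the tokens move and split formally by these rules. There are at most $G$ in any layer. Say that a *collision* occurs if two tokens share a switch, or leave a level at positions with the same label. In the absence of collisions, the formal motion describes the state exactly.

Choose the permutations independently and uniformly for the moment. Condition on all the signs and on a collision-free history up to a given level. The ordered pair of positions of any two tokens created in this level takes each value with probability at most $2/N^2$. This remains true after every switching layer, since the tokens of each order move by a fixed permutation. The probability of a collision is therefore at most

$$TG^2(4\ell+2K^S)/N\le6/G.$$

Fix permutations for which this bound holds with respect to $X_0$ and the signs alone. This fixes $A$, and leaves a probability distribution on normalized settings. By averaging, it suffices to prove the assertion for deterministic methods under this distribution.

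*What the method learns.* Follow one token, choosing a child uniformly at each splitting layer. Let $X_t$ be the position at which it leaves level $t$. We enlarge the information available in two ways.

First, each visit to a difference coordinate discloses the signs at the knots enclosing the visited point, of which there are at most two. By Lemma 2.2(b), the outcome is the same for all values of the other signs. Those signs therefore remain independent and fair.

Second, in sweep $t$, just after level $t$ has been processed, we disclose all of level $t-1$. We also disclose the position and order of the followed token after the splitting layer of level $t$. The rest of that sweep then reveals nothing new.

Let $\mathcal F_t$ be the information after sweep $t$. Let $d_t$ be the expected value of $\operatorname{tv}$ for the conditional law of $X_t$ given $\mathcal F_t$. Clearly $d_0=0$.

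Let $\mathcal G$ be the information just before the second disclosure in sweep $t$. It adds to $\mathcal F_{t-1}$ only signs in levels $t$ and above, so it does not change the conditional law of $X_{t-1}$. By (3.2), given $\mathcal G$, the increment in order and the entry position of the followed token in level $t$ are jointly uniform, up to an expected total variation error $d_{t-1}$. Its previous order is already known.

Let $\varphi_s$ be the fraction of switches in level $t$ whose sign of order $s$ has been disclosed. These fractions are determined by $\mathcal G$. Each switch has had at most $2T$ visits to its difference coordinate, so $\sum_s\varphi_s\le4T$. Given $\mathcal F_t$, the followed token moves as in Lemma 3.1, with the disclosed signs of its order as the set switches. Averaging over its entry position and its $S$ possible orders gives

$$d_t\le d_{t-1}+256\Big(\frac{4T}S+\sqrt{\frac{\log N}{\ell}}\Big)\le d_{t-1}+\frac1{8T}.$$

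Hence $d_T\le1/8$.

*The error.* Give a final token of order $s$ the weight $K^{-s}$, which is the probability that it is the followed one. The weights sum to 1. In the absence of collisions, the output has entry $\beta K^{-s/2}$ at the position of each such token and vanishes elsewhere, where $\beta=\rho^{2(\ell+1)T}\in[\frac12,1]$.

Project the estimate $\hat o$ onto the unit ball, which does not increase its distance from such an output. The set

$$Y=\{x:|\hat o_x|\ge\tfrac14G^{-1/2}\}$$

is determined by $\mathcal F_T$ and has at most $16G$ elements. Let $\Theta=1$ if there is a collision, and otherwise let $\Theta$ be the total weight of the final tokens in $Y$. Then

$$\mathrm E\,\Theta\le6/G+d_T+16G/N\le1/4.$$

By Markov's inequality, $\Theta\le3/4$ with probability at least $2/3$. In that event there is no collision, and each token outside $Y$ contributes at least $K^{-s}/16$ to the squared error. Lemma 2.2(c) gives $e(\hat z)^2\ge(1-\Theta)/16\ge1/64$. □

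**Remark 3.3.** Theorem 3.2 rules out any bound on the number of randomized sweeps that is both independent of $n$ and polylogarithmic in $\kappa$. We do not claim that the exponent $1/6$ is sharp. Our results also leave open the case of methods that combine randomization with an adaptive order.
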